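# Sharp Asymptotic Bounds on the Number of Actuator Activations for Detumbling a Triaxial Spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many actuator activations are needed to bring a fast-tumbling spacecraft within a rotation rate limit, when each activation holds a saturated torque and an unknown bounded disturbance acts. The body has three distinct known moments of inertia, principal-axis actuators and exact rate measurements. The torque bound exceeds the disturbance bound by an explicit inertia-dependent factor, and pulse timing is unrestricted. We prove a closed-form lower bound for all causal controllers, and an upper bound of the same form for a composite triggered controller. Both are asymptotic in the number of activations and uniform in the torque-to-disturbance ratio. They agree, including the leading constant, for initial motions on the separatrix. They also agree for every fixed initial direction other than the two stable axes when the ratio tends to infinity. For fixed torque and disturbance bounds, removing an intermediate-axis spin $\Omega$ takes a number of activations asymptotically proportional to $\Omega^2/\ln\Omega$.

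**Index Terms**—Constrained attitude control; intermittent control; event-triggered control; fundamental limits.

## I. INTRODUCTION

A spacecraft actuator survives a limited number of activations. Intermittent control tries to spend them sparingly. To judge an intermittent design, one needs to know how many activations the task itself requires.

Periodically intermittent control fixes the on and off intervals in advance [2], [3]. Event-triggered control lets the state determine the update times, and has been applied to attitude control [4]. Ong, Bahati and Ames [5] use separate state-dependent triggers to switch a controller on and off. Lei, Meng, Wang, Wang and Sun [1] adapt this idea to attitude tracking with input saturation and a rotation rate limit. They report 32 activations against 150 for a periodic controller in simulation. The least possible count is not determined in these works.

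The closest work on that question concerns linear models. Garulli, Giannitrapani and Leomanni [6] obtain upper bounds on the minimum switching frequency of coupled double integrators under a constant disturbance, with an application to precision pointing in [7]. Antunes and Hespanha [8] prove a limit on what event-triggered transmission can gain over periodic transmission in the $\ell_2$ sense. At high rotation rates, where the Euler equations cannot be linearized, sampled magnetic detumbling laws can become unstable [9].

The mechanics used below is classical. Rigid bodies under constant body-fixed torque are treated in [10], [11], averaging for perturbed rotation in [12], and separatrix crossing in [13]. Describing motion near a separatrix by energy increments and logarithmic passage times is the idea of the separatrix map [14]. These theories concern a prescribed perturbation. Here the controller chooses both the torque and the stopping time, and the disturbance reacts to it. To our knowledge, the resulting minimum count has not been determined. All the estimates we need are proved directly.

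The contributions are as follows.

**1.** For a triaxial body under Assumptions 1–3, we bound the worst-case activation count of every causal controller from below by an explicit function, up to a factor $1-\varepsilon$ when the count is large. The proof shows that a suitable disturbance limits the effect of one pulse, however long it lasts.

**2.** We design a composite triggered controller whose count obeys an upper bound of the same form. The two bounds are asymptotically equal on the separatrix. They are also asymptotically equal along every fixed direction other than the stable axes when the torque-to-disturbance ratio tends to infinity.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $s_+=\max(s,0)$, and $\Delta$ denotes an increment over the interval under discussion. Positive constants $c,C$ depend only on the inertia. Constants $c_\eta,C_\eta$ may also depend on a small parameter $\eta$. Their values may change from line to line.

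## II. PROBLEM FORMULATION

### A. System Modeling

The angular velocity satisfies

$$J\dot\omega=-\omega\times J\omega+u+d.\tag{1}$$

**Assumption 1.** The inertia $J=\mathrm{diag}(J_1,J_2,J_3)$ is known, with $0<J_1<J_2<J_3$. The rate $\omega$ is measured exactly.

**Assumption 2.** The disturbance is measurable and $\|d(t)\|\le D$, where $D>0$ is known.

Put $\alpha=J_1^{-1}-J_2^{-1}$, $\beta=J_2^{-1}-J_3^{-1}$, and

$$\kappa=\sqrt{\alpha\beta},\quad c_1^2=\frac{\alpha+\beta}{\beta},\quad c_3^2=\frac{\alpha+\beta}{\alpha},\quad k=c_1c_3,\quad \chi=\frac{\max(c_1,c_3)}{k}.$$

Then $c_1^{-2}+c_3^{-2}=1$ and $k^2=c_1^2+c_3^2\ge4$. With $H=J\omega$, define

$$h(\omega)^2=H_2^2+\min(c_1^2H_1^2,c_3^2H_3^2),\qquad \ell(\omega)^2=|c_1^2H_1^2-c_3^2H_3^2|.$$

Both are constant in free motion. The *tumbling momentum* $h$ vanishes exactly on the two stable axes. The offset $\ell$ vanishes exactly on the *separatrix*, which contains the intermediate axis.

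Introduce the state $(x,y,z)=\sqrt{\kappa/D}\,(-c_1H_1,H_2,c_3H_3)$ and the time $\sqrt{\kappa D}\,t$. Multiply the torques by $\mathrm{diag}(-c_1,1,c_3)/D$, keeping their names. Then (1) becomes

$$\dot x=yz+w_1,\qquad \dot y=-xz+w_2,\qquad \dot z=xy+w_3,\qquad w=u+d,\tag{2}$$

with $d_1^2/c_1^2+d_2^2+d_3^2/c_3^2\le1$. The design and the proofs use these units. Write

$$p=x+z,\quad q=x-z,\quad G=pq,$$
$$r^2=y^2+\min(x^2,z^2),\quad R^2=r^2+|G|,\quad E=r^2/2.$$

Thus $r^2=\kappa h^2/D$, $|G|=\kappa\ell^2/D$, and

$$\dot p=yp+w_1+w_3,\qquad \dot q=-yq+w_1-w_3.\tag{3}$$

The form of (2) is preserved by each of the maps $p\mapsto-p$, $q\mapsto-q$ and $(y,z)\mapsto(-y,-z)$. The first two exchange $c_1$ and $c_3$.

In the quadrant $p,q\ge0$, that is $x\ge|z|$, define angles by

$$(y,z)=r(\cos\varphi,\sin\varphi),\qquad (y,x)=R(\cos\theta,\sin\theta),\qquad 0\le\theta\le\pi.$$

There $x^2=G+z^2$, and for $r>0$,

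$$\dot\varphi=x+\frac{yw_3-zw_2}{r^2},\qquad \dot\theta=z+\frac{yw_1-xw_2}{R^2},\tag{4}$$

$$\dot E=yw_2+zw_3,\qquad \dot G=2(xw_1-zw_3).\tag{5}$$

### B. Constraint Description

*1) Input saturation:* Each physical torque component is bounded by $U$. With $\mu=U/D$, the normalized bounds are $|u_1|\le c_1\mu$, $|u_2|\le\mu$ and $|u_3|\le c_3\mu$.

**Assumption 3.** $\mu\ge4k$.

*2) Intermittent actuation:* The torque is right-continuous and piecewise constant, with finitely many jumps in bounded time. An *activation*, or *pulse*, is a maximal interval on which it equals a nonzero constant. A controller is *causal* if $u(t)$ is determined by $\omega(0)$ and the disturbance before time $t$. This includes deterministic periodic, self-triggered and event-triggered sample-and-hold laws with any internal memory.

### C. Control Objective

Let $\Omega_{\max}$ be the rotation rate limit. Let $N^*(\omega_0)$ be the least $N$ for which some causal controller, starting at $\omega_0$, reaches $\|\omega\|\le\Omega_{\max}$ with at most $N$ activations for every admissible disturbance. The objective is to determine $N^*$. Any controller that eventually tracks an attitude within the rate limit must first complete this task.

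## III. MAIN DESIGN

For $r\ge3$, put $L=\ln r^2$ and

$$\Psi(s)=-\ln(1-e^{-s}),\qquad \Gamma(r)=(\mu-1)L+\frac{\chi}{4}\mu^2\,\Psi\!\left(\frac{2L}{\mu}\right).\tag{6}$$

The quantity $\Gamma$ will turn out to be the decrease of $E$ that one activation can guarantee.

Fix a tolerance $\varepsilon\in(0,1)$ and then a sufficiently small $\eta>0$. By symmetry assume $c_3\ge c_1$, and set

$$a_0=c_3\mu=\chi k\mu,\qquad g_-=1+e^{-5/\eta}\mu.$$

At a zero of $y$, write $g=G-\pi a_0$.

The design starts with at most two *preparation pulses*.

- If $G<0$, apply $u=(0,0,-\mu\,\mathrm{sgn}\,z)$ until $G=0$.
- Use $(x,z)\mapsto(-x,-z)$ if necessary so that $x\ge|z|$. Apply $u=(\pm\mu,0,0)$, with the sign that moves $G$ toward $\pi a_0+g_-+20k$, until this value is reached.

The *braking pulses* then follow.

### A. Composite Trigger Mechanism Design

*1) The turn-off trigger:* Let $\rho=r(t_j^{\rm on})$. Using $(y,z)\mapsto(-y,-z)$ if necessary, the pulse starts at $y=0$, $z<0$. It ends at

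$$t_j^{\rm off}=\inf\{t>t_j^{\rm on}:\ y=0,\ z>0,\ E\le\rho^2/2-(1-\varepsilon/3)\Gamma(\rho)\}.\tag{7}$$

*2) The turn-on trigger:* A braking pulse starts at the first zero of $y$ at or after the end of the previous pulse. The procedure stops when $\|\omega\|\le\Omega_{\max}$.

### B. Control Law Derivation

A braking pulse holds

$$u=(u_1,-\mu,-a_0).\tag{8}$$

Evaluate $L$ and $g$ at its start.

**Short pulses ($\mu\le\eta L$).** Take $u_1=2k$ if $g\le g_-+20k$, and $u_1=-2k$ otherwise.

**Long pulses ($\mu>\eta L$).** Define

$$f(g)=\mu\ln(1+2\pi a_0/g)-2L,\qquad \Phi(g)=\int_{g_-}^{g}f.$$

Let $g_+$ solve $f(g_+)=2\eta L$, and take

$$u_1=k_1(1-2\tau),\qquad k_1=(1+\eta)k,\qquad \tau=\Phi(g)/\Phi(g_+).\tag{9}$$

**Remark 1.** The value $f(g)$ approximates the guaranteed decrease of $E$ in one revolution of $\varphi$. The disturbance can push $g$ toward either end of $[g_-,g_+]$. The choice (9) makes the decrease accumulated before reaching either end the same.

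## IV. OPTIMALITY ANALYSIS

### A. Main Theorem

Define $\mathcal N=r^2/(2\Gamma(r))$ for $r\ge3$, and $\mathcal N=0$ otherwise. In physical units,

$$\mathcal N(h)=\frac{\kappa h^2}{\,2(U-D)L-\dfrac{\chi U^2}{2D}\ln\!\big(1-e^{-2DL/U}\big)},\qquad L=\ln\frac{\kappa h^2}{D}.\tag{10}$$

**Theorem 1.** *For every triaxial $J$ and every $\varepsilon\in(0,1)$ there is $M$, independent of $U$ and $D$, with the following property. Suppose that Assumptions 1–3 hold and*

$$\mathcal N(J_2\Omega_{\max})\ge M,\qquad h(\omega_0)\ge MJ_2\Omega_{\max}.$$

*Then*

$$(1-\varepsilon)\,\mathcal N\big(h(\omega_0)\big)\ \le\ N^*(\omega_0)\ \le\ (1+\varepsilon)\,\mathcal N\Big(h(\omega_0)+\frac{2kD}{U}\,\ell(\omega_0)\Big).\tag{11}$$

*The controller of Section III satisfies the upper bound.*

**Corollary 1.** *Fix $J,U,D$ satisfying Assumptions 1–3, and fix any $\Omega_{\max}>0$. For $\omega_0=(0,\Omega,0)$ and $\Omega\to\infty$,*

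$$N^*(\omega_0)=(1+o(1))\,\frac{\kappa J_2^2\Omega^2}{4(U-D)\ln\Omega}.$$

*Proof.* Both statements are proved in the Appendix. ∎

### B. Further Discussion on the System's Behavior

The two sides of (11) are asymptotically equal whenever $D\ell/(Uh)\to0$. This covers the separatrix for every $\mu\ge4k$. It also covers every fixed direction with $h>0$ as $\mu\to\infty$.

The terms of (6) describe two mechanisms. Near the separatrix, the momentum stays for a long time near one end of the intermediate axis and then flips to the other. A held torque brakes during one stay and accelerates during the next. One unmatched stay gives the term $(\mu-1)L$.

The third component in (8) makes successive stays unequal, so that braking can accumulate over many flips. This continues until $g$ leaves the useful range, and gives the second term. Formula (10) has the limiting forms

$$\mathcal N\sim\frac{\kappa h^2}{2(U-D)L}\quad(\mu/L\to0),\qquad \mathcal N\sim\frac{2\kappa Dh^2}{\chi U^2\ln(\mu/L)}\quad(\mu/L\to\infty),$$

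and also describes the whole transition between them.

**Remark 2.** Restrictions such as the maximum on-time and the firing clock of [1] can only increase $N^*$, so the lower bound remains valid under them. The upper bound uses unrestricted timing, and its braking pulses follow one another without a rest. The threshold $M$ is not estimated here.

## V. CONCLUSION

For a known triaxial spacecraft with $U\ge4kD$, the activation cost of fast detumbling is bounded on both sides by the function (10). When $D\ell/(Uh)\to0$, the bounds determine the leading constant, and a composite trigger attains it. The leading constant away from the separatrix at a fixed ratio $U/D$ remains open, as do the effects of inertia uncertainty and measurement noise.

## APPENDIX: Proof of Theorem 1

### A. Preliminary Estimates

In Subsections B and C, $L$ and $\Gamma$ are evaluated at a reference value $r=\rho$. The symbol $o(1)$ refers to $\rho^2/\Gamma\to\infty$ with $J$ and $\eta$ fixed. It is uniform in $\mu\ge4k$, the state, the pulse and the disturbance.

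We have

$$\ln(1/s)\le\Psi(s)\le\ln(1+1/s),\qquad 0\le-s\Psi'(s)\le1.\tag{12}$$

Considering $\mu\le10L$ and $\mu>10L$ separately gives the first inequality below, and differentiation then gives the second:

$$\mu L+\mu^2\le C\Gamma,\qquad \Big|\frac{d\ln\Gamma}{d\ln\rho}\Big|\le\frac CL.\tag{13}$$

Consequently $L\to\infty$, $\mu/\rho\to0$, $\mu L/\rho^2\to0$ and $\mu\ln\mu=o(\Gamma)$. Direct integration gives, for $a,\lambda>0$,

$$\int_0^\infty\big[\mu\ln(1+2\pi a/g)-\lambda\big]_+\,dg=2\pi a\mu\,\Psi(\lambda/\mu).\tag{14}$$

Finally, $|\dot R|\le C\mu$, and (4) gives

$$\dot\varphi=x+O(\mu/r),\qquad \dot\theta=z+O(\mu/r).\tag{15}$$

### B. Decrease Guaranteed by One Designed Pulse

**Lemma 1.** *Let $\eta$ be small and then $\rho^2/\Gamma$ large. Suppose a braking pulse starts with $r=\rho$, and with $g\in[g_-,g_-+40k]$ if it is short or $g\in[g_-,g_+]$ if it is long. Then (7) fires in finite time, with $g$ in the same interval. During the pulse, $r=(1+o(1))\rho$ and $1\le G\le C\mu^2$.*

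*Proof.* We work while $\rho/2\le r\le2\rho$, and check this condition at the end. Put $\hat G=G-2a_0\theta$. Then $\hat G\le G$, and $\hat G=g$ at zeros of $y$.

While $\hat G\ge1$, we have $x\ge1$ and $\dot\varphi=(1+o(1))x$. Since $|xd_1-zd_3|\le kx$ and $|w_1|\le C$, equations (4) and (5) give

$$\big|d\hat G/d\varphi-2u_1\big|\le2k+o(1).\tag{16}$$

Call the interval between consecutive zeros of $y$ a *half-turn*. Since $x^2\ge1+r^2\sin^2\varphi$, a half-turn has $\int r\,dt\le(1+o(1))L$ and $\int|z|\,dt\le C$. The disturbance therefore adds at most $(1+o(1))L$ to $E$ on it. Also $\Delta\theta=0$, so $a_0\int z\,dt=o(L)$ by (15).

Initially $p\le G/\rho\le C\mu^2/\rho$. After $2n+1$ half-turns, $p\ge r$. Hence $\Delta\ln p\ge L-C\ln\mu$. Moreover $-(w_1+w_3)\ge a_0-3k>0$. Equations (3) and (5) now yield

$$-\Delta E\ge\mu L-C\mu\ln\mu+\mu(a_0-3k)\int\frac qG\,dt-(2n+1)(1+o(1))L.\tag{17}$$

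*Short pulses.* By (16), during one half-turn $\hat G$ moves monotonically in the direction of $u_1$, by less than $20k$. It therefore stays in $[g_-,g_-+40k]$. With $n=0$, (17) gives

$$-\Delta E\ge(\mu-1)L-o(\Gamma)\ge(1-C\eta)\Gamma.$$

For small $\eta$, the trigger fires at the end of this half-turn.

*Long pulses.* Here $\mu\to\infty$ and $e^{-4/\eta}\mu\le g_+\le C\mu^2$. On $[g_-,g_+]$,

$$2\eta L\le f\le C_\eta\mu,\qquad |f'|\le(f+2L)/g=o(f).$$

A bounded change of $g$ thus changes $f$ by a factor $1+o(1)$.

Let $Z$ be half the sum of the values of $f(g)$ at the starts of the completed half-turns. By (9) and (16), each half-turn that starts in $[g_-,g_+]$ satisfies

$$-8\pi k_1\tau\,\Delta Z\le\Delta\Phi\le8\pi k_1(1-\tau)\,\Delta Z.$$

The margin $k_1-k$ absorbs the $o(1)$ errors. By induction, $g\in[g_-,g_+]$ as long as

$$Z\le Z_*:=\Phi(g_+)/(8\pi k_1).$$

The range $g<g_-$ contributes at most $\eta\mu^2$ to the integral (14). By (12) and (14) with $\lambda=2(1+\eta)L$,

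$$Z_*\ge\tfrac{\chi}{4}\mu^2\Psi(2L/\mu)-C\eta\Gamma.$$

Also $Z_*\ge c_\eta\mu L$, which is much larger than one increment of $Z$.

The first $2n+1$ half-turns contain $n$ complete passages through $z<0$. On each passage, $q\ge-2z$, and $\theta$ goes from $\pi-o(1)$ to $o(1)$. Also $G\le g+C+2a_0\theta$, where $g$ is taken at the zero of $y$ within the passage. Using (15) and $g\ge c_\eta\mu$, the passage contributes at least

$$(1-o(1))\,\mu\ln(1+2\pi a_0/g)=(1-o(1))(f(g)+2L)$$

to (17). Since $f\ge2\eta L$, we obtain

$$-\Delta E\ge(\mu-1)L+(1-o(1))Z-o(\Gamma).$$

Each half-turn adds between $\eta L$ and $C_\eta\mu$ to $Z$. Unless the trigger has already fired, some odd half-turn therefore ends with $Z_*-C_\eta\mu\le Z\le Z_*$. Then $-\Delta E\ge(1-C\eta)\Gamma$, and the trigger fires.

Finally, at the end of each odd half-turn before the turn-off, $E$ has fallen by an amount between $0$ and $\Gamma$. Within two half-turns it changes by at most $C\mu L$. Since $\Gamma=o(\rho^2)$, we have $r=(1+o(1))\rho$ throughout. ∎

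### C. Limit on the Decrease Achieved by Any Pulse

**Lemma 2.** *Let $\eta$ be small and then $\rho^2/\Gamma$ large. For every admissible constant torque and every initial state with $r>\eta\rho$, there is an admissible disturbance, defined until $r$ reaches $\eta\rho$, with the following property. On each interval $I$ on which $\eta\rho\le r\le\rho$,*

$$-\Delta E\le C_\eta\Gamma.$$

*If $I$ begins at the start of the pulse, then*

$$-\Delta E\le(1+C\eta+o(1))\Gamma.$$

*Proof.* By symmetry assume $u_2\le0$. Set

$$\delta=\eta/16,\qquad G_*=\mu^2/\eta^2,\qquad \lambda=4(1-8\eta)\ln(\rho/\mu).$$

**Step 1. The disturbance.** Call $u$ *tuned* if the smaller of $|u_1|,|u_3|$ is at most $3k$ and the larger is at least $10k$. For a tuned pulse, put $\bar u=u$. Otherwise obtain $\bar u$ by increasing the smaller modulus by $\eta/2$ and the larger by $3\eta/2$, breaking ties arbitrarily. In both cases $|\bar u_1\pm\bar u_3|\ge\eta$.

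Let $S=yp+\bar u_1+\bar u_3$. Choose $s\in\{-1,1\}$ with $sS\ge0$ initially, and reverse $s$ whenever $sS=-\delta/2$. With $m=\min(|x|,|z|)$, let

$$\mathbf e=(m\,\mathrm{sgn}\,x,\ y,\ m\,\mathrm{sgn}\,z)/r.$$

The disturbance is

$$d=(\bar u-u)+\frac{s\delta}{2}(1,0,1)+(1-2\eta)\big[(1-\zeta)\mathbf e+\zeta\sigma\mathbf n\big].\tag{18}$$

Here $\zeta=0$ except on one interval of a tuned pulse, specified below.

At a zero of $p$, the derivative $\dot p$ has the strict sign of $\bar u_1+\bar u_3$. For an untuned pulse this holds because $e_1+e_3=0$ there. For a tuned pulse it holds because $|u_1+u_3|\ge7k$ and $|d_1+d_3|\le k$. The same argument applies to $q$. Each of $p,q$ therefore vanishes at most once, and the pulse splits into at most three *visits* to quadrants.

On each visit, reflect so that $p,q\ge0$, and relabel the components, the constants $c_1,c_3$ and the sign $s$ accordingly. A visit is *opposed* if $\bar u_1+\bar u_3<0$. It is *steered* if the pulse is tuned and $|u_1|\le3k$ in these coordinates. In a steered visit, exactly one of $\bar u_1\pm\bar u_3$ is negative. The number of negative ones decreases at each change of visit, so at most one visit is steered.

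On the steered visit, take

$$\mathbf n=(c_1^2x,\ 0,\ -c_3^2z)/(kx).$$

Let $\zeta\in[0,1]$ be a locally Lipschitz function of the state. It equals $1$ when $|z|\ge2\eta r$ and $G\le3G_*$. It equals $0$ when $|z|\le\eta r$ or $G\ge4G_*$.

It remains to choose $\sigma\in\{-1,1\}$. For any visit, write

$$a=|\bar u_1+\bar u_3|,\qquad \hat G=G+2\bar u_3\theta,\qquad F(g)=[\mu\ln(1+2\pi a/g)-\lambda]_+.$$

Let $g_0$ be the positive part of $\hat G$ at the start of the steered visit, and put

$$Q_-=\int_0^{g_0}F,\qquad Q_+=\int_{g_0}^\infty F,\qquad V_\pm=4\pi(k\pm u_1)-C_0\eta.$$

The constant $C_0$ is fixed in Step 5. If one of $V_\pm$ is below $\eta$, let $\sigma$ be the other sign. Otherwise choose $\sigma$ to minimize $Q_\sigma/V_\sigma$. Since $V_++V_-=8\pi k-2C_0\eta$, in both cases

$$V_\sigma\ge\eta,\qquad \frac{Q_\sigma}{V_\sigma}\le\frac{Q_-+Q_+}{8\pi k-C\eta}.\tag{19}$$

In the norm defining the disturbance ellipsoid, $\mathbf e$ and $\mathbf n$ have norm at most $1$. The first two terms of (18) have total norm at most $2\eta$. Thus $d$ is admissible. The closed loop is locally Lipschitz between switches, $R$ grows at most linearly, and $S$ must travel a distance $\delta$ between reversals of $s$. Hence (18) defines a disturbance signal.

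**Step 2. Reduction to the integral of $y$.** Cut each visit within $I$ at the times when $\varphi\equiv\pi/2\pmod{2\pi}$. Call the pieces *turns*. At most two turns per visit are incomplete.

Put $b=b_0/\sqrt\mu$, where $b_0<\eta$ is a small constant depending on $J$ and $\eta$. By (15), $\dot\varphi\ge x/2$ on the arcs $|\sin\varphi|\ge b$. These arcs are therefore crossed only forwards. While $G\ge1$, we have $\dot\varphi=(1+o(1))x$ and $|dG/d\varphi|\le C\mu$. Thus $G$ varies by at most $C\mu$ on a turn, which is a small fraction of $G_*$.

On a complete turn with $G\le5G_*$, we have $\dot\varphi\le r|\sin\varphi|+C_\eta\mu$. Hence

$$\int r\,dt\ge\int_0^{2\pi}\frac{d\varphi}{|\sin\varphi|+C_\eta\mu/\rho}\ge4\ln\frac\rho\mu-C_\eta\ge\frac{\lambda}{1-7\eta}.\tag{20}$$

Write $A=\int_Ir\,dt$ and $Y=\int_Iy\,dt$. By (5) and (18),

$$\dot E\ge(1-4\eta)r+u_2y+u_3z-C\zeta r.$$

By (15), the term $u_3z$ contributes $O(\mu)+o(A)$ over the three visits. Each turn has $\int\zeta r\,dt\le C_\eta$, and (20) applies to every complete turn on which $\zeta$ is not identically zero. Since $\lambda\to\infty$,

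$$-\Delta E\le\mu Y_+-(1-5\eta)A+C_\eta\mu.\tag{21}$$

Define

$$P=\ln\frac{\max(|p|,1/R)}{R}.$$

Always $P\le\ln2$. If $R\le2r$, then $P\ge-\ln(4\rho^2)$. Otherwise $|p|\ge|G|/(2R)\ge3R/8$. It follows that $\Delta P\le L+3$.

Call $\int y\,dt-\Delta P$ the *excess* of an interval. It is additive, and $Y$ is at most $L+3$ plus the excess of $I$. Below we omit the terms $O(\mu/r)$ in $\dot P$ that come from $\dot R$. Their total contribution is $o(A)/\mu$.

**Step 3. Intervals with small excess.** On a visit that is not opposed, $\dot p\ge yp+\eta/2$. Therefore $\frac{d}{dt}\ln(p+\delta/R)\ge y$, and the excess is at most $C_\eta$.

Consider from now on an opposed visit. Where $G\ge G_*$, we have $p\ge G/(2x)\ge1/R$. The excess then accumulates at rate at most

$$C\mu/p\le C\mu(r+\sqrt G)/G\le\eta r/\mu.\tag{22}$$

It remains to treat the turns that meet $G\le G_*$. Call them *inner* turns.

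**Step 4. A rough bound for one turn.** We claim that a turn with $G\le5G_*$ lasts at most $C_\eta L/\rho$ and has excess at most $C_\eta\ln\mu$.

For this claim, replace $1/R$ by $\mu/R$ in the maximum defining $P$. This changes $P$ by at most $\ln\mu$. The excess rate is then always at most $C\rho$. It is at most $C\mu/p$ when $p>\mu/R$, and is nonpositive when $p<\mu/R$ and $y<0$.

The arcs $|\sin\varphi|\ge b$ take time at most $C_\eta\ln\mu/\rho$. The rest of the turn consists of at most two intervals, one with $y\ge\eta\rho/2$ and one with $y\le-\eta\rho/2$. On both, $\zeta=0$ and

$$\dot p=yp-a+s\delta+\nu p,\qquad 0\le\nu\le1/r.$$

When $y<0$, this gives $\dot p\le-\eta\rho p/4-\eta/2$. Since $p\ge0$, the interval lasts at most $C_\eta L/\rho$. The integral of $\mu/p$ over its part with $p>\mu/R$ is at most $C_\eta$.

When $y>0$, choose $K=K(J,\eta)\ge1/\eta$ such that $p\ge K\mu/\rho$ implies $\dot p\ge\eta\rho p/4$. Once this level is reached, the remaining time is at most $C_\eta L/\rho$ and the remaining excess is at most $C_\eta$.

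Below this level, $x\le K\mu/\rho+b\rho$ and $|z|\le b\rho$. Therefore

$$\dot S=y(S+s\delta)+(\dot y+\nu y)p,\qquad |(\dot y+\nu y)p|\le(Kb_0^2+o(1))\rho\le\delta y/4,$$

provided $b_0$ is small enough. The quantity $sS+3\delta/4$ thus grows at exponential rate at least $y$. It jumps only upwards and lies in $[\delta/4,C_\eta\mu]$. This phase lasts at most $C_\eta\ln\mu/\rho$, which proves the claim.

**Step 5. Drift across the turns.** Put $W=1+|\bar u_1|$. On a turn with $G\le3G_*$, Step 4 and (15) give $\int x\,dt=\Delta\varphi+o(1)$.

The field $\mathbf e$ contributes at most $2|z|(x-|z|)/r\le x\sqrt G/r=o(x)$ to $\dot G$. Equations (4), (5) and (18) therefore give

$$\frac{d\hat G}{dt}=2\bar u_1x+2(1-2\eta)\sigma\zeta\,\frac{c_1^2x^2+c_3^2z^2}{kx}+s\delta q+o(x)+O(W\mu/r).$$

So $\hat G$ varies by at most $CW$ on such a turn. Over a complete turn:

- The first term integrates to $(4\pi+o(1))\bar u_1$.
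- On a steered visit, the second integrates to $4\pi\sigma k+O(\eta)$. Indeed, $\zeta=1$ and $z^2/x^2=1-o(1)$ when $|\sin\varphi|\ge2\eta$.
- The third contributes at most $4\pi\delta+o(1)$ in absolute value.
- The remaining terms contribute $o(W)$.

Hence each such complete turn moves $\hat G$ by at least $V$ in one fixed direction. On a steered visit, the direction is $\sigma$ and $V=V_\sigma$, for a suitable $C_0$. On any other visit, $|\bar u_1|\ge\eta/2$ and we can take $V=3\pi|\bar u_1|$. In both cases $V\ge\eta$ and $W\le C_\eta V$.

Since $|G-\hat G|\le C\mu$, the band $2G_*\le G\le3G_*$ cannot be crossed against this direction. The drift estimate therefore holds on every complete turn between the first and last inner turns. For the same reason, on a steered visit that starts in $I$, the quantity $\sigma\hat G$ on inner turns is at least its initial value minus $CW$.

Every complete turn contains a point with $\varphi\equiv0\pmod{2\pi}$. There $\theta\le C\sqrt G/r$, so

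$$\hat G\ge G-C\mu\sqrt G/r\ge-o(1).$$

Assign to each inner turn the number $g=\min\hat G-2\pi|\bar u_1|$. After discarding at most $C_\eta$ inner turns, including the incomplete ones, we can number the others $i=1,\dots,n$ so that

$$2+iV\le g_i\le2G_*.\tag{23}$$

If the visit is steered and starts in $I$, we can also arrange that

$$g_i\ge g_0+iV\quad(\sigma=1),\qquad nV\le g_0\quad(\sigma=-1).\tag{24}$$

By Step 4, the discarded turns have total excess at most $C_\eta\ln\mu$.

**Step 6. The sharp bound for one turn.** Since $a=-\bar u_1-\bar u_3$, a retained turn has $G\ge g+2a\theta\ge2$. In particular $p\ge1/R$ and $\varphi$ is increasing. By (3), the excess is at most

$$(a+k)\int\frac{q\,dt}{g+2a\theta}.$$

Write $q=(x-|z|)+2(-z)_+$. The set $z<0$ is one interval, on which $-z=-\dot\theta+O(\mu/r)$. The main part of the excess is therefore at most

$$\int_0^\pi\frac{2a\,d\theta}{g+2a\theta}=\ln(1+2\pi a/g).$$

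For the remainder, use $dt\le2\,d\varphi/x$, $x\ge1$ and $x-|z|\le\sqrt G$. With $\gamma=(\mu/\rho)\ln(\rho/\mu)$,

$$\int\Big(x-|z|+\frac\mu r\Big)dt\le C_\eta\int_0^{2\pi}\min\Big(1,\frac{\mu}{\rho|\sin\varphi|}\Big)d\varphi\le C_\eta\gamma.$$

Since also $\int q\,dt\le C$, the excess of the turn is at most

$$\ln(1+2\pi a/g)+C_\eta(\gamma\mu+1)/g.\tag{25}$$

By (23), $\mu$ times the sum of the remainders in (25) is at most $C_\eta(\gamma\mu^2+\mu)\ln\mu$. This is $o(\Gamma)$. Indeed, if $\mu\le\sqrt\rho$, then $\gamma\ln\mu\to0$. Otherwise $\mu^2\ln\mu\le C\Gamma$ and $\gamma\to0$.

**Step 7. Summation.** Suppose first that $\mu\le1/\eta$. There are then at most $C_\eta$ inner turns, so $Y\le L+C_\eta+2\eta A/\mu$. Also $Y\le A$. Combining these with weights $\mu-1+7\eta$ and $1-7\eta$ gives

$$\mu Y_+\le(\mu-1+7\eta)(L+C_\eta)+(1-5\eta)A.$$

Both assertions follow from (21).

Now let $\mu>1/\eta$. By (20), each retained turn satisfies

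$$\mu\ln(1+2\pi a/g)\le F(g)+(1-7\eta)\int r\,dt.$$

Combining this with (21), (22) and (25) gives

$$-\Delta E\le\mu L+\sum F(g_i)+o(\Gamma),\tag{26}$$

where the sum runs over the retained turns of all opposed visits.

The function $F$ is nonincreasing. By (14) and (23), one visit contributes at most

$$2\pi a\mu\,\Psi(\lambda/\mu)/V.\tag{27}$$

For a steered visit that starts in $I$, (19) and (24) allow us to replace $V$ in (27) by $8\pi k-C\eta$.

If $|\bar u_3|\le\max(|\bar u_1|,11k)$, then $a/V\le C_\eta$. In that case (27) is at most $C_\eta\mu\ln\mu=o(\Gamma)$.

At most one opposed visit fails this condition. Indeed, there are at most two opposed visits, and the indices $1$ and $3$ are exchanged between them. The exceptional visit is either steered, or has $|\bar u_1|>3k$ and hence $V\ge9\pi k$. Also $a\le|\bar u_1|+\chi k\mu+2\eta$. If $I$ starts with the pulse, it follows that

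$$\sum F(g_i)\le(1+C\eta)\tfrac\chi4\mu^2\Psi(\lambda/\mu)+o(\Gamma).\tag{28}$$

For general $I$, the same estimate holds with $C_\eta$ in place of $1+C\eta$.

By (12), $\Psi(\lambda/\mu)\le\Psi(2L/\mu)+\ln(2L/\lambda)$. If $\mu\le\rho^\eta$, the last term is at most $C\eta$. Otherwise it is at most $\ln L=o(\Psi(2L/\mu))$. Finally, $\mu L\le(1+2\eta)(\mu-1)L$ and $\mu^2\le C\Gamma$. Substituting into (26) and (28) proves both assertions. ∎

### D. Counting over the Whole Time Domain

Put $\rho_m=\sqrt{\kappa/D}\,J_2\Omega_{\max}$. Reaching the rate limit requires $r\le C\rho_m$. Conversely, $R\le2c\rho_m$ is sufficient for a suitable $c>0$.

*Lower bound.* Fix a causal controller and let $\rho=r(0)$. During each pulse, apply the disturbance of Lemma 2. During each rest, apply $d=\mathbf e$, which gives $\dot E=r>0$. Set $d=0$ once $r$ reaches $\eta\rho$.

This defines one disturbance signal by induction over the switching times. By causality, changing the signal after a switch does not change the torque up to and including that switch. The switching times cannot accumulate, by the definition of a controller.

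If the controller never reaches the rate limit, it fails the objective. Otherwise, for $M$ large, $r$ reaches $\eta\rho$ earlier, at a first time $t_1$. Let $t_0<t_1$ be the last preceding time at which $r=\rho$. At most one pulse meeting $[t_0,t_1]$ starts before $t_0$. If the controller uses $N$ activations, Lemma 2 gives

$$(1-\eta^2)\rho^2/2\le C_\eta\Gamma+N(1+C\eta+o(1))\Gamma.$$

By (13), $\mathcal N$ is increasing for large $r$, so $\rho^2/(2\Gamma)\ge M$. Choosing first $\eta$ small and then $M$ large proves the lower bound in (11).

*Upper bound.* During a preparation pulse, (5) and Assumption 3 show that $|G|$ moves in the required direction at speed at least $\mu\sqrt{|G|}$. If the outward pulse starts at $G=0$, then (3) shows that $p$ and $q$ become positive at once. Meanwhile $|\dot r|\le k$. Preparation therefore ends with

$$r\le r(0)+2k\sqrt{|G(0)|}/\mu+C.\tag{29}$$

From then on, $G\le C\mu^2=o(\rho_m^2)$. The objective is thus met no later than the time at which $r\le c\rho_m$. Until that time, $r^2/\Gamma(r)$ is bounded below by a fixed multiple of $M$, so Lemma 1 is available.

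The wait for the first zero of $y$ changes $G$ by less than $20k$ and $r$ by $o(1)$. The first braking pulse therefore starts with $g\in[g_-,g_-+40k]$. For long pulses, this interval is contained in $[g_-,g_+]$.

The value of $L$ decreases from pulse to pulse. Hence a long pulse is never followed by a short one, and $g_+$ increases. Lemma 1 thus applies to every braking pulse.

Each completed braking pulse lowers $E$ by at least $(1-\varepsilon/3)\Gamma$ and changes $r$ by a factor $1+o(1)$. Let $r_1$ be the value at the start of the first one. By (13), the total count is at most

$$3+\frac{1+o(1)}{1-\varepsilon/3}\int_{c\rho_m/2}^{r_1}\frac{r\,dr}{\Gamma(r)}\le3+\frac{1+o(1)}{1-\varepsilon/3}\cdot\frac{r_1^2}{2\Gamma(r_1)}.$$

Together with (29), this proves the upper bound in (11). ∎

*Proof of Corollary 1.* Given $\varepsilon$, choose a fixed $\Omega_1\ge\Omega_{\max}$ with $\mathcal N(J_2\Omega_1)\ge M$. Apply Theorem 1 with the limit $\Omega_1$, noting that $h=J_2\Omega$ and $\ell=0$. Its lower bound also holds for the smaller limit $\Omega_{\max}$.

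To pass from $\Omega_1$ to $\Omega_{\max}$, sample and hold the physical torque $u=-UH/\|H\|$. The gyroscopic term does not change $\|H\|$. On the compact range $J_1\Omega_{\max}\le\|H\|\le J_3\Omega_1$, a sufficiently short fixed period gives $d\|H\|/dt\le-(U-D)/2$. The extra count is therefore independent of $\Omega$.

Finally, for fixed $U$ and $D$, we have $\Psi(2L/\mu)\to0$ and $L\sim2\ln\Omega$. Substitution in (10) gives the result. ∎
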